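# The Complexity of Satisfiability in Probabilistic Justification Logic with Acceptance and Introspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic PPJ combines nested probability operators with justification terms, and its satisfiability problem is PSPACE-complete. Fix a rational threshold $\theta$ with $1/2\le\theta<1$. We study two principles that connect probabilities with justifications. *Acceptance*, which was proposed for the analysis of the lottery paradox, turns a reason for "$A$ has probability above $\theta$" into a reason for $A$. *Introspection* gives the agent a reason for "$A$ has probability above $\theta$" whenever this is true. For the total constant specification, we show that satisfiability is PSPACE-complete with acceptance alone and decidable with introspection alone. With both principles, satisfiability in $\sigma$-additive models is $\Sigma^1_1$-hard for every constant specification, and $\Sigma^1_1$-complete for every decidable one. The lower bound needs only ten levels of probability operators and a fixed finite set of justification assertions. With both principles and finitely additive models, the problem is still undecidable.

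**keywords:** probabilistic logic, justification logic, Lockean thesis, satisfiability, undecidability

## 1 Introduction

### 1.1 Background and Related Work

Justification logic [2] has formulas $t:A$, which say that $t$ is a reason for believing $A$. Probabilistic logic has formulas $P_{\ge s}A$, which say that $A$ has probability at least $s$. The logic PPJ of Kokkinis, Ognjanović and Studer [9] allows both constructions to be nested freely. Kokkinis [8] proved that its satisfiability problem is PSPACE-complete. He explains this bound by observing that no axiom extracts a formula from the scope of a term, so that probability statements under a term behave much like atomic propositions.

The main application of PPJ is the lottery paradox [12]. The paradox rests on the Lockean thesis [6], according to which one believes whatever one considers sufficiently probable. PPJ itself does not contain this thesis. In [9] it is added, for $\theta=0.99$, as the principle

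$$t:P_{>\theta}A\to \mathsf{pb}(t):A. \tag{Acc}$$

This principle can be used only by an agent who has reasons for probability statements. Since the probabilities are her own degrees of belief, it is natural to give her such reasons:

$$P_{>\theta}A\to\iota:P_{>\theta}A. \tag{Int}$$

Here $\iota$ is a fixed term, read as "by introspection". (Int) is an explicit form of the usual assumption that an agent knows her own probabilities [5]. The two principles together give the Lockean implication $P_{>\theta}A\to\mathsf{pb}(\iota):A$. They do not make the logic inconsistent, because PPJ allows an agent to have a reason for a contradiction.

Neither principle extracts a formula from the scope of a term. We ask whether the complexity bound of [8] survives their addition. To our knowledge this question has not been considered.

High lower bounds are known for other justification logics. Achilleos [1] obtained NEXP-completeness using several interacting agents, and Kuznets [11] obtained undecidability using a specially constructed constant specification. Probabilistic logics with explicit quantifiers over events can also be highly undecidable [13]. Our logic has one agent and no quantifiers, and our lower bound uses no constants.

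### 1.2 Our Contribution

We obtain the following bounds for every rational $\theta\in[1/2,1)$. As in [8], measures are $\sigma$-additive unless we say otherwise.

| Added to PPJ | Constant specification | Satisfiability |
|---|---|---|
| (Acc) | total | PSPACE-complete |
| (Int) | total | in $\mathsf{NEXP}^{\mathsf{NP}}$ |
| (Acc) and (Int) | arbitrary | $\Sigma^1_1$-hard |
| (Acc) and (Int) | decidable, for example total | $\Sigma^1_1$-complete |

The main result is the $\Sigma^1_1$ lower bound. It implies that the logic with both principles has no recursively enumerable axiomatization, however one restricts the axioms that constants justify. For finitely additive models we prove $\Pi^0_1$-hardness.

The source of the hardness is the application operation. The assertion $\lnot(s\cdot t):\bot$ says, among other things, that there is *no formula* $A$ such that $t$ justifies $A$ and $s$ justifies $A\to\bot$. With both principles, this becomes a universal statement about the probabilities of all definable events. We use such statements to force a measure to have an atom, to identify the ends of two paths, and to prevent a map from sending positive mass into a null set. The last of these replaces the global modality, which the language lacks.

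Some ingredients have precedents. Application acts here like pointwise intersection of neighbourhoods [14]. Harel [7] built grids from deterministic programs and intersection. Controlling a whole structure from one world resembles the spy-point method [4].

### 1.3 Outline of the Paper

Section 2 defines the logics and recalls the results that we use. Section 3 treats each principle separately, and Section 4 treats their combination. Section 5 gives some consequences, including the finitely additive case. Section 6 lists open questions.

## 2 Preliminaries

We fix a rational $\theta\in[1/2,1)$ and put $\delta=1-\theta$. Terms and formulas are given by

$$t::=c\mid x\mid\iota\mid t\cdot t\mid t+t\mid\ !t\mid\mathsf{pb}(t),\qquad A::=p\mid\lnot A\mid A\land A\mid t:A\mid P_{\ge s}A.$$

Here $c$ is a constant, $x$ is a variable, $p$ is an atomic proposition and $s\in\mathbb Q\cap[0,1]$. The connectives $\lor,\to$ and fixed formulas $\top,\bot$ are defined as usual. We write $P_{<s}A$ for $\lnot P_{\ge s}A$, $P_{\le s}A$ for $P_{\ge1-s}\lnot A$, $P_{>s}A$ for $\lnot P_{\le s}A$, and $P_{=s}A$ for $P_{\ge s}A\land P_{\le s}A$. Formulas $t:A$ are called *assertions*. A formula is *classical* if it contains no assertions and no probability operators.

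The axioms of PPJ are finitely many schemata for classical propositional logic, built from formula variables by $\lnot$ and $\land$, together with the following:

- $P_{\ge0}A$;
- $P_{\le r}A\to P_{<s}A$, where $r<s$;
- $P_{<s}A\to P_{\le s}A$;
- $P_{\ge r}A\land P_{\ge s}B\land P_{\ge1}\lnot(A\land B)\to P_{\ge\min(1,r+s)}(A\lor B)$;
- $P_{\le r}A\land P_{<s}B\to P_{<r+s}(A\lor B)$, where $r+s\le1$;
- $s:(A\to B)\to(t:A\to s\cdot t:B)$;
- $(s:A\lor t:A)\to s+t:A$.

The logic $\mathsf{PPJ^A}$ adds (Acc), the logic $\mathsf{PPJ^I}$ adds (Int), and $\mathsf{PPJ^{AI}}$ adds both. A *constant specification* is a set $\mathsf{CS}$ of pairs $(c,C)$, where $C$ is an axiom instance of the logic. The *total* specification, which is the one used in [8], contains all such pairs.

**Definition 1 (Models).** A *model* has a non-empty set $U$ of worlds. Each $w\in U$ carries a probability space $\langle W_w,H_w,\mu_w\rangle$ with $W_w\subseteq U$, a truth assignment for the atomic propositions, and an *evidence function* $\mathcal E_w$ from terms to sets of formulas. We require:

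- (E1) if $A\to B\in\mathcal E_w(s)$ and $A\in\mathcal E_w(t)$, then $B\in\mathcal E_w(s\cdot t)$;
- (E2) $\mathcal E_w(s)\cup\mathcal E_w(t)\subseteq\mathcal E_w(s+t)$;
- (E3) if $(c,C)\in\mathsf{CS}$, then $C\in\mathcal E_w(c)$, and $!^{n-1}c:\dots:\,!c:c:C\in\mathcal E_w(!^nc)$ for all $n\ge1$.

Truth is classical for $\lnot$ and $\land$, and

$$w\models t:A\iff A\in\mathcal E_w(t),\qquad w\models P_{\ge s}A\iff\mu_w(A)\ge s.$$

Here $\mu_w(A)$ is the measure of $\{u\in W_w\mid u\models A\}$, and all these sets must belong to $H_w$. In a model of one of the three logics, its additional axioms must be true at every world. A formula is *satisfiable* if it is true at some world of such a model.

Atomic propositions and assertions are the *basic* formulas. An *evaluation* assigns truth values to them.

**Theorem 2 ([8, Section 4.2]).** *Fix a class of evaluations in which every truth assignment to the atomic propositions occurs, and consider the models whose worlds carry evaluations from this class. Satisfiability is PSPACE-hard. It belongs to $\mathsf{PSPACE}^{\mathsf C}$ if one can decide in $\mathsf C$ whether some evaluation in the class satisfies a given conjunction of basic formulas and negated basic formulas.*

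A *tiling system* is a tuple $\mathcal T=(D,\mathit{Hor},\mathit{Ver},R)$, where $D$ is finite, $\mathit{Hor},\mathit{Ver}\subseteq D^2$ and $R\subseteq D$. A *tiling* is a map $f:\mathbb N^2\to D$ such that, for all $m,n$,

$$(f(m,n),f(m+1,n))\in\mathit{Hor},\qquad(f(m,n),f(m,n+1))\in\mathit{Ver}.$$

It is *recurrent* if $f(0,n)\in R$ for infinitely many $n$.

**Theorem 3 ([3, 7]).** *The existence of a tiling is $\Pi^0_1$-complete. The existence of a recurrent tiling is $\Sigma^1_1$-complete.*

## 3 Acceptance or Introspection Alone

In this section the constant specification is total.

Let $S$ be a set of assertions. An assertion is *derivable from $S$* if it can be obtained from $S$ and the assertions required by (E3), using these rules:

- from $s:(A\to B)$ and $t:A$, infer $s\cdot t:B$;
- from $s:A$, infer $s+t:A$ and $t+s:A$;
- only for $\mathsf{PPJ^A}$: from $t:P_{>\theta}A$, infer $\mathsf{pb}(t):A$.

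The derivable assertions describe the least evidence function that makes $S$ true and, in the case of $\mathsf{PPJ^A}$, satisfies (Acc). Every rule enlarges the term, so a derivation of $t:B$ has at most $|t|$ nodes.

For PPJ and finite $S$, derivability is in NP by the *unification test* of [8, Section 5.2.2]. One guesses the tree and, for each leaf, a member of $S$ or an axiom scheme. One also guesses the value taken by each minimum, that is, $1$ or $r+s$. One then unifies the schematic formulas along the tree and checks that the linear conditions on the thresholds have a rational solution. Adding the schemata (Acc) or (Int) does not affect this test.

### 3.1 Acceptance

**Theorem 4.** *For the total constant specification, satisfiability in $\mathsf{PPJ^A}$ is PSPACE-complete.*

*Proof.* (Acc) restricts each evidence function separately, so Theorem 2 applies. A conjunction of basic formulas and negated basic formulas is unsatisfiable exactly when an atomic proposition occurs with both signs, or a negated assertion is derivable from the positive ones. The rule for $\mathsf{pb}$ contributes one more equation to the unification test, so this condition is in NP. Finally, $\mathsf{PSPACE}^{\mathsf{coNP}}=\mathsf{PSPACE}$. ∎

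### 3.2 Introspection

Theorem 2 does not apply to (Int), which links the evidence at a world to its measure. We use types instead.

Fix an input formula $A_0$ and an atomic proposition $p$. Let $\Sigma_0$ consist of $p$ and the subformulas of $A_0$, including those inside assertions. Let $\Sigma_{k+1}$ consist of $p$ and the subformulas of all $C$ such that some $P_{\ge s}C$ belongs to $\Sigma_k$. Then $\Sigma_k=\{p\}$ for $k>|A_0|$.

A *$k$-type* is a subset of $\Sigma_k$ that respects $\lnot$ and $\land$. It is *realizable* if it is the set of $\Sigma_k$-formulas true at some world of a $\mathsf{PPJ^I}$-model. If $\pi$ is a probability distribution on $(k+1)$-types and $C$ is a Boolean combination of members of $\Sigma_{k+1}$, then $\pi(C)$ denotes the probability of the types that satisfy $C$.

**Lemma 5.** *A $k$-type $T$ is realizable if and only if there is a distribution $\pi$ on realizable $(k+1)$-types such that:*

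*(a) for each $P_{\ge s}C\in\Sigma_k$, we have $P_{\ge s}C\in T$ if and only if $\pi(C)\ge s$;*

*(b) no assertion in $\Sigma_k\setminus T$ is derivable from the assertions in $T$ together with the assertions $\iota:P_{>\theta}C$, where $C$ ranges over the Boolean combinations of members of $\Sigma_{k+1}$ with $\pi(C)>\theta$.*

*Proof.* ($\Longrightarrow$) If $w$ realizes $T$, take the distribution of $(k+1)$-types under $\mu_w$. Condition (a) is immediate. Condition (b) holds because all the listed premises are true at $w$.

($\Longleftarrow$) For each type in the support of $\pi$, choose a model and a world that realizes it. Add a new world $w$ to the disjoint union of these models. Let $\mu_w$ be the distribution $\pi$ on the chosen worlds, and read the truth assignment of $w$ from $T$. No measure gives mass to $w$, so the truth of all probability statements at $w$ is already determined.

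Let $\mathcal E_w$ be the least evidence function that makes true the assertions in $T$ and all $\iota:P_{>\theta}C$ with $\mu_w(C)>\theta$. This gives a $\mathsf{PPJ^I}$-model. It remains to show that no assertion in $\Sigma_k\setminus T$ has become true.

For a formula $C$ whose top connective is not Boolean, put $C^\circ=C$ if $C\in\Sigma_{k+1}$. Otherwise let $C^\circ$ be a Boolean combination of members of $\Sigma_{k+1}$ that agrees with $C$ at the chosen worlds. Such a combination exists because these worlds have distinct types. Extend $\circ$ so that it commutes with $\lnot$ and $\land$.

Now let $*$ fix the atomic propositions, commute with $\lnot$, $\land$ and every $t:$, and send $P_{\ge s}C$ to $P_{\ge s}C^\circ$. The map $*$ fixes $\Sigma_k$. It also maps axiom instances to axiom instances. In the five probabilistic schemata and in (Int), it replaces the formula parameters by their $\circ$-images. In the other schemata, it replaces them by their $*$-images.

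Hence $*$ maps derivations to derivations. It sends a premise $\iota:P_{>\theta}C$ to $\iota:P_{>\theta}C^\circ$, and $\pi(C^\circ)=\mu_w(C)>\theta$. A derivation of an assertion in $\Sigma_k\setminus T$ would therefore contradict (b). ∎

**Theorem 6.** *For the total constant specification, satisfiability in $\mathsf{PPJ^I}$ belongs to $\mathsf{NEXP}^{\mathsf{NP}}$.*

*Proof.* **Algorithm.** For each $k\le|A_0|$, guess a set of $k$-types and, for each of them, a rational distribution on the guessed $(k+1)$-types. At level $|A_0|+1$ use both types. They are realized in one-world models where every term justifies every formula. Check (a) and (b), and check that some guessed $0$-type contains $A_0$. Correctness follows from Lemma 5, provided that short rational distributions suffice.

**Size of the Distributions.** Conditions (a) and (b) depend only on which of the inequalities in (a) hold, and on which sets of types have probability above $\theta$. Recording this information gives a system of strict and non-strict linear inequalities. It has exponentially many unknowns and coefficients $0$ and $1$, and its right-hand sides are $0$, $1$, $\theta$ or thresholds of $A_0$.

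By Cramer's rule, the vertices of the closure of its solution set have exponential size, regardless of the number of inequalities. The barycentre of a maximal affinely independent set of vertices lies in the relative interior of the closure. It is therefore a solution, and it has exponential size.

**Testing Condition (b).** Run the unification test, allowing leaves $\iota:P_{>\theta}X$ with a fresh formula variable $X$ at each such leaf. After unification, the value of each $X$ is a Boolean combination of variables and of schematic formulas whose top connective is not Boolean. Guess a member of $\Sigma_{k+1}$ for each of the latter, unify again, and check the linear conditions.

Since $\Sigma_{k+1}$ is closed under subformulas, each $X$ is now a Boolean combination of variables and members of $\Sigma_{k+1}$. Guess a set of $(k+1)$-types for every remaining formula variable, and check that each $X$ gets probability above $\theta$. Every set of types is defined by a Boolean combination, so some run succeeds exactly when (b) fails. This is an NP query of exponential length. ∎

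## 4 Acceptance Together with Introspection

In this section all models are $\mathsf{PPJ^{AI}}$-models.

### 4.1 The Upper Bound

We restrict the space of all theories repeatedly to sets of measure one. This is a familiar way to build canonical probabilistic models; compare [10].

**Theorem 7.** *For every decidable constant specification, satisfiability in $\mathsf{PPJ^{AI}}$ belongs to $\Sigma^1_1$.*

*Proof.* Consider the compact space of maximal propositionally consistent sets of formulas. Its clopen sets are the sets $\widehat A=\{\Gamma\mid A\in\Gamma\}$. Let $Y_0$ consist of those $\Gamma$ for which:

1. the function $t\mapsto\{A\mid t:A\in\Gamma\}$ satisfies (E1)–(E3), and $\Gamma$ contains all instances of (Acc) and (Int);
2. there is a finitely additive probability $m_\Gamma$ on the clopen sets such that $P_{\ge s}A\in\Gamma$ if and only if $m_\Gamma(\widehat A)\ge s$.

The set $Y_0$ is $\Pi^0_2$. Indeed, condition 1 is $\Pi^0_1$. Condition 2 says that each set $\{s\mid P_{\ge s}A\in\Gamma\}$ is a non-empty closed initial segment of $\mathbb Q\cap[0,1]$, which is $\Pi^0_2$, and that the suprema satisfy the equations of a finitely additive probability. These suprema are computable from $\Gamma$, so the equations are $\Pi^0_1$.

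By compactness, $m_\Gamma$ extends uniquely to a Borel probability. Put

$$Y_{k+1}=\{\Gamma\in Y_0\mid m_\Gamma(Y_k)=1\},\qquad Y=\bigcap_kY_k.$$

Suppose that $Y_k=\bigcap_n\bigcup_i\widehat{C_{n,i}}$ for a computable array of formulas. Then $m_\Gamma(Y_k)=1$ if and only if, for all $n$ and all rational $s\in[0,1)$, there is an $i$ with $P_{\ge s}(C_{n,0}\lor\dots\lor C_{n,i})\in\Gamma$. So the sets $Y_k$ are uniformly $\Pi^0_2$, and $Y$ is $\Pi^0_2$.

Every $\Gamma\in Y$ has $m_\Gamma(Y)=1$. Thus $Y$, with the measures $m_\Gamma$ and with the evidence and truth assignments read from its members, is a model. By induction on $A$, we have $\Gamma\models A$ if and only if $A\in\Gamma$.

Conversely, in any model let $\mathrm{Th}(w)$ be the set of formulas true at $w$. Then $\mathrm{Th}(w)\in Y_0$. The map $\mathrm{Th}$ is measurable on $W_w$ and sends $\mu_w$ to $m_{\mathrm{Th}(w)}$. By induction on $k$, all these theories belong to $Y_k$.

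Hence $A$ is satisfiable if and only if it belongs to some $\Gamma\in Y$. This is a $\Sigma^1_1$ condition. ∎

### 4.2 Comparing Two Reasons

From now on the constant specification is arbitrary.

**Definition 8 (Guards).** A *guard* is a finite sequence of classical formulas. Choose distinct variables $x_F$ for the classical formulas $F$. For a guard $\vec F$, define the operator $[\vec F]$ and the term $t_{\vec F}$ by

$$[\,]A=A,\qquad[\vec F,F]A=[\vec F]\,P_{>\theta}(F\to A),\qquad t_{()}=\iota,\qquad t_{\vec F,F}=\mathsf{pb}(t_{\vec F})\cdot x_F.$$

For non-empty guards $\vec F$ and $\vec G$, put

$$\mathrm{Meet}(\vec F;\vec G)=\bigwedge_{F\text{ in }\vec F\text{ or }\vec G}x_F:F\ \land\ \lnot(t_{\vec F}\cdot t_{\vec G}):\bot.$$

We will often use that $w\models[F]A$ if and only if $\mu_w(F\land\lnot A)<\delta$.

**Lemma 9.** *If $w\models\mathrm{Meet}(\vec F;\vec G)$, then there is no formula $A$ with $w\models[\vec F]\lnot A\land[\vec G]A$.*

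*Proof.* Consider a non-empty guard all of whose entries $F$ satisfy $w\models x_F:F$. We show by induction on its length that $w\models[\vec F,F]A$ implies $A\in\mathcal E_w(t_{\vec F,F})$.

We have $P_{>\theta}(F\to A)\in\mathcal E_w(t_{\vec F})$. This follows from (Int) if $\vec F$ is empty, and from the induction hypothesis otherwise. Now (Acc) gives $F\to A\in\mathcal E_w(\mathsf{pb}(t_{\vec F}))$, and (E1) gives the claim.

A formula $A$ as in the lemma would therefore give $A\to\bot\in\mathcal E_w(t_{\vec F})$ and $A\in\mathcal E_w(t_{\vec G})$. Then $\bot\in\mathcal E_w(t_{\vec F}\cdot t_{\vec G})$, which is a contradiction. ∎

We also need a converse. It requires some care, because (Int) applies to formulas that themselves mention $\iota$.

A *frame* is a measurable space $U$ with a measurable set $\|p\|$ for each atomic proposition and a probability measure $\mu_w$ for each $w\in U$, such that $w\mapsto\mu_w(X)$ is measurable for every measurable $X$. Put $[F]X=\{w\mid\mu_w(\|F\|\setminus X)<\delta\}$, and iterate this operation for guards. We say that $\vec F$ and $\vec G$ *meet at $w$* if there is no measurable $X$ with $w\in[\vec F](U\setminus X)\cap[\vec G]X$.

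**Lemma 10.** *Suppose that we are given a frame and, for every pair of non-empty guards, a possibly empty measurable set $U_{\vec F,\vec G}$ of worlds at which they meet. Then there are evidence functions that make the frame a model for every constant specification, and that make $\mathrm{Meet}(\vec F;\vec G)$ true throughout $U_{\vec F,\vec G}$.*

*Proof.* Define measurable sets $\|A\|$ by recursion on $A$. The Boolean and probabilistic clauses are the usual ones. For assertions, put

$$\begin{aligned}
\|x_F:A\|&=U\text{ if }A=F,\text{ and }\emptyset\text{ otherwise},\\
\|t_{\vec F}:A\|&=[\vec F]\,\|A\|,\\
\|\mathsf{pb}(t_{\vec F}):A\|&=[\vec F]\,\{w\mid\mu_w(\|A\|)>\theta\},\\
\|(t_{\vec F}\cdot t_{\vec G}):\bot\|&=U\setminus U_{\vec F,\vec G}\qquad(\vec F,\vec G\text{ non-empty}).
\end{aligned}$$

For all other assertions put $\|t:A\|=U$. The four kinds of terms are syntactically distinct, and each clause uses at most the truth set of a proper subformula. So the definition is unambiguous and well founded. Let $\mathcal E_w(t)=\{A\mid w\in\|t:A\|\}$.

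Sums and the terms $!^nc$ justify every formula, which gives (E2) and (E3). (Int) holds because $\|\iota:A\|=\|A\|$. (Acc) holds for $t=t_{\vec F}$ by the second and third clauses. For any other $t$, the term $\mathsf{pb}(t)$ justifies every formula.

Condition (E1) needs checking in two cases. First, suppose that $A\to B\in\mathcal E_w(\mathsf{pb}(t_{\vec F}))$ and $A\in\mathcal E_w(x_F)$. Then $A=F$ and $w\in[\vec F,F]\|B\|$, so $B\in\mathcal E_w(t_{\vec F,F})$.

Second, suppose that $A\to\bot\in\mathcal E_w(t_{\vec F})$ and $A\in\mathcal E_w(t_{\vec G})$. Then $X=\|A\|$ shows that the guards do not meet at $w$. So $w\notin U_{\vec F,\vec G}$, and $\bot\in\mathcal E_w(t_{\vec F}\cdot t_{\vec G})$.

The last claim follows from the first and fourth clauses. ∎

We now use Meet to define deterministic paths. Fix atomic propositions $e_0,e_1$, and identify a binary word $b_1\dots b_k$ with the guard $(e_{b_1},\dots,e_{b_k})$. For a bit $b$ and non-empty words $\alpha,\beta$, put

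$$\begin{aligned}
\mathrm{Det}_b&=P_{=\delta}e_b\land\mathrm{Meet}(e_b;e_b),\\
\mathrm{Def}(\alpha)&=\bigwedge_{\gamma b\text{ a prefix of }\alpha}[\gamma]\mathrm{Det}_b,\\
(\alpha\doteq\beta)&=\mathrm{Def}(\alpha)\land\mathrm{Def}(\beta)\land\mathrm{Meet}(\alpha;\beta).
\end{aligned}$$

A *point* of a model is the theory $\mathrm{Th}(w)$ of one of its worlds. For a set $\Gamma$ of formulas, let $\Gamma\alpha=\{A\mid[\alpha]A\in\Gamma\}$. Note that $\Gamma(\alpha\beta)=(\Gamma\alpha)\beta$.

**Lemma 11.**

1. *If $w\models\mathrm{Det}_b$, then $w\models[e_b]A$ if and only if $\mu_w(e_b\land\lnot A)=0$. For every $A$, exactly one of $[e_b]A$ and $[e_b]\lnot A$ holds at $w$.*
2. *If a point $\Gamma$ contains $\mathrm{Def}(\alpha)$, then $\Gamma\alpha$ is a point.*
3. *If a point $\Gamma$ contains $\alpha\doteq\beta$, then $\Gamma\alpha=\Gamma\beta$.*

*Proof.* (1) The numbers $\mu_w(e_b\land A)$ and $\mu_w(e_b\land\lnot A)$ have sum $\delta$. By Lemma 9 they are not both less than $\delta$. So one of them is $\delta$ and the other is $0$.

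(2) By induction on $\alpha$, it suffices to consider $\Gamma=\mathrm{Th}(w)$ with $w\models\mathrm{Det}_b$. There are countably many formulas, so by (1) almost every $e_b$-world satisfies all the members of $\Gamma b$. Such a world exists because $\delta>0$, and its theory is $\Gamma b$.

(3) If the two points differed, some $A\in\Gamma\beta$ would have $\lnot A\in\Gamma\alpha$. This contradicts Lemma 9. ∎

### 4.3 The Lower Bound

Fix a tiling system $\mathcal T$. In the intended model, a root world sees a probability space of *samples*, and every sample points to a node of the grid. Three measure-preserving maps on the samples allow us to reach every node. The first column is divided into blocks that end in tiles from $R$. Each block has a *head*, whose measure forces the block to be finite.

We give names to four binary words, using different names at samples and at nodes.

| Word | $000$ | $010$ | $100$ | $110$ |
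|---|---|---|---|---|
| At a sample | $\mathsf s_1$ | $\mathsf s_2$ | $\mathsf s_3$ | $\mathsf g$ (grid) |
| At a node | $\mathsf r$ (right) | $\mathsf u$ (up) | $\mathsf d$ (down) | $\mathsf h$ (head) |

We also put $\mathsf g^-=11$, so that $\mathsf g=\mathsf g^-0$.

We use atomic propositions $Z$ (sample), $q_1,q_2$, $o$ (origin), $y$ (first column), $z$ (sink), and $p_\tau$ for $\tau\in D$. Let $Z_1,\dots,Z_4$ be the four conjunctions of $Z$ with a choice of signs for two further atomic propositions. Let $\mathrm{One}$ say that exactly one $p_\tau$ is true. The formula $\Phi$ is the conjunction of the following formulas.

- **(Φ1)** $\mathrm{Def}(\mathsf s_k)$ and $Z_j\to[\mathsf s_k]Z_j$, for $k\le3$ and $j\le4$.
- **(Φ2)** $\mathsf s_3\mathsf g\doteq\mathsf g$; $\ \lnot q_k\to[\mathsf s_3]q_k$ for $k\le2$; $\ q_1\to(\mathsf s_1\mathsf g\doteq\mathsf{gr})$; $\ q_2\to(\mathsf s_2\mathsf g\doteq\mathsf{gu})$.
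- **(Φ3)** $\mathsf{gru}\doteq\mathsf{gur}$; $\ \mathsf{gud}\doteq\mathsf g$; $\ [\mathsf{gu}]\lnot o$.
- **(Φ4)** $[\mathsf g]\mathrm{One}$; $\ \lnot([\mathsf g]p_\tau\land[\mathsf{gr}]p_{\tau'})$ for $(\tau,\tau')\notin\mathit{Hor}$; $\ \lnot([\mathsf g]p_\tau\land[\mathsf{gu}]p_{\tau'})$ for $(\tau,\tau')\notin\mathit{Ver}$.
- **(Φ5)** $[\mathsf g](o\to y)$; $\ [\mathsf g]y\to[\mathsf{gu}]y$; $\ [\mathsf g](y\land\bigwedge_{\tau\in R}\lnot p_\tau)\to(\mathsf{guh}\doteq\mathsf{gh})$.
- **(Φ6)** $\mathrm{Def}(\mathsf{gh})$; $\ [\mathsf{gh}]P_{<\delta}z$; $\ [\mathsf g^-]P_{\ge1}(z\lor e_0)$; $\ \mathrm{Meet}(\mathsf{gh},\top;\ \mathsf g^-,\top)$.

Finally, put

$$A_{\mathcal T}=P_{\ge1}(Z\to\Phi)\ \land\ \bigwedge_{j\le4}\big(P_{=\delta/2}Z_j\land P_{>0}(Z_j\land[\mathsf g]o)\big)\ \land\ \bigwedge_{k\le3}\mathrm{Meet}(Z;\ Z,\mathsf s_k).$$

**Lemma 12.** *If $A_{\mathcal T}$ is satisfiable, then $\mathcal T$ has a recurrent tiling.*

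*Proof.* Let $\mu$ be the measure of a world that satisfies $A_{\mathcal T}$, and write $\mu_j(A)=\mu(Z_j\land A)$.

**Preserving Null Sets.** Fix $\mathsf s\in\{\mathsf s_1,\mathsf s_2,\mathsf s_3\}$ and put $\nu_j(A)=\mu_j([\mathsf s]A)$. Almost every $Z_j$-world satisfies (Φ1). By Lemma 11, $[\mathsf s]$ commutes with the Boolean connectives at these worlds. So $\nu_j$ is finitely additive, has total mass $\delta/2$, and is concentrated on $Z_j$. Since $\mu(Z)=2\delta$, Lemma 9 applied to $\mathrm{Meet}(Z;Z,\mathsf s)$ gives, for every formula $A$,

$$\sum_j\mu_j(A)<\delta\quad\Longrightarrow\quad\sum_j\nu_j(A)\le\delta. \tag{1}$$

Call $j$ *bad for $\mathsf s$* if some formula $X$ has $\mu_j(X)=0<\nu_j(X)$. We claim that at most one index is bad for $\mathsf s$.

Suppose that $X$ shows that $j$ is bad, and put $\varepsilon=\nu_j(X)$. Let $k\ne j$ and choose $l\notin\{j,k\}$. Given a formula $Y$ with $\mu_k(Y)>0$, apply (1) to

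$$A=(Z_j\land X)\lor(Z_k\land\lnot Y)\lor Z_l.$$

The two sums are $\delta-\mu_k(Y)$ and $\delta+\varepsilon-\nu_k(Y)$. Therefore

$$\mu_k(Y)>0\quad\Longrightarrow\quad\nu_k(Y)\ge\varepsilon. \tag{2}$$

It follows that there is a largest number $N$ for which there are pairwise contradictory formulas $Y_1,\dots,Y_N$ of positive $\mu_k$-measure.

Suppose that a formula $X'$ shows that $k$ is also bad. The formulas

$$X',\quad Y_1\land\lnot X',\quad\dots,\quad Y_N\land\lnot X'$$

are pairwise contradictory. The first has positive $\nu_k$-measure by assumption, and the others have positive $\nu_k$-measure by (2). Prefixing them with $[\mathsf s]$ gives $N+1$ formulas of positive $\mu_k$-measure whose pairwise conjunctions are $\mu_k$-null. Conjoining each with the negations of the earlier ones makes them pairwise contradictory without changing their measures. This contradicts the choice of $N$ and proves the claim.

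There are three maps and four indices, so some $j$ is bad for none of the maps. For this $j$, the equation $\mu_j(\lnot B)=0$ implies $\mu_j(\lnot[\mathsf s_k]B)=0$ for all $k\le3$. By induction,

$$\mu_j(\lnot[\alpha]\Phi)=0\qquad\text{for all }\alpha\in\{\mathsf s_1,\mathsf s_2,\mathsf s_3\}^*. \tag{3}$$

**Building the Grid.** By (3) and $\mu_j([\mathsf g]o)>0$, some point $\Gamma_0$ contains $[\mathsf g]o$ and all these formulas $[\alpha]\Phi$. Let

$$\mathcal S=\{\Gamma_0\alpha\mid\alpha\in\{\mathsf s_1,\mathsf s_2,\mathsf s_3\}^*\},\qquad V=\{\Gamma\mathsf g\mid\Gamma\in\mathcal S\}.$$

By (Φ1) and Lemma 11, every member of $\mathcal S$ is a point containing $\Phi$. By (Φ2), every member of $V$ is a point.

The set $V$ is closed under $\mathsf r$. To see this, take $\Gamma\in\mathcal S$. By (Φ2), we can replace $\Gamma$ by $\Gamma\mathsf s_3$ if necessary, so that $q_1\in\Gamma$, without changing $\Gamma\mathsf g$. Then $\Gamma\mathsf{gr}=\Gamma\mathsf s_1\mathsf g\in V$. In the same way, $V$ is closed under $\mathsf u$.

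By (Φ3), $\mathsf r$ and $\mathsf u$ commute on $V$. Put $\Delta_{m,n}=\Gamma_0\mathsf g\mathsf r^m\mathsf u^n$, and let $f(m,n)$ be the unique $\tau$ with $p_\tau\in\Delta_{m,n}$. By (Φ4), $f$ is a tiling.

**Proving Recurrence.** Write $\Delta_n=\Delta_{0,n}$. By (Φ3), we have $\Delta_{n+1}\mathsf d=\Delta_n$ and $o\notin\Delta_{n+1}$, whereas $o\in\Delta_0$. So the points $\Delta_n$ are pairwise distinct. By (Φ5), they all contain $y$.

Suppose that $f(0,n)\notin R$ for all $n\ge n_0$. By (Φ5) and (Φ6), there is a single world $w$ with $\Delta_n\mathsf h=\mathrm{Th}(w)$ for all $n\ge n_0$, and the number $\kappa=\delta-\mu_w(z)$ is positive.

Let $n\ge n_0$ and $C\in\Delta_n$. Write $\Delta_n=\Gamma\mathsf g$ with $\Gamma\in\mathcal S$. The point $\Gamma\mathsf g^-$ contains $\mathrm{Det}_0$, $[e_0]C$ and $P_{\ge1}(z\lor e_0)$. By Lemma 11(1), it contains $P_{\ge1}(z\lor C)$. Hence $[\mathsf g^-,\top](z\lor C)\in\Gamma$.

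By (Φ6) and Lemma 9, $[\mathsf{gh},\top]\lnot(z\lor C)\notin\Gamma$. This means that $\mu_w(z\lor C)\ge\delta$, so $\mu_w(C)\ge\kappa$.

Now take more than $1/\kappa$ of the points $\Delta_n$ with $n\ge n_0$. Since they are distinct, we can choose one formula from each so that the chosen formulas are pairwise contradictory. Each has $\mu_w$-measure at least $\kappa$, which is impossible. So $f$ is recurrent. ∎

**Lemma 13.** *If $\mathcal T$ has a recurrent tiling, then $A_{\mathcal T}$ is satisfiable.*

*Proof.* Let $f$ be a recurrent tiling. We construct a frame and apply Lemma 10.

**Nodes and Samples.** The *nodes* are the elements of $\mathbb N^2$. Cut the first column immediately after each node whose tile is in $R$. By recurrence, this divides the column into finite *blocks*. Every other node forms a block by itself. We introduce one *head* for each block.

On nodes, $\mathsf r$, $\mathsf u$ and $\mathsf d$ move right, up and down, with $\mathsf d$ fixing the bottom row. The map $\mathsf h$ sends a node to the head of its block.

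Let $\Xi$ be the set of sequences in $\{0,1\}^{\mathbb Z}$ that have infinitely many zeros at negative positions. The set of *samples* is $\Omega=\{1,2,3,4\}\times\Xi\times\Xi$. It carries the product $\lambda$ of the uniform distribution and two fair coin-tossing measures.

The map $\mathsf s_1$ shifts the first sequence one place to the left, and $\mathsf s_2$ does the same to the second. The map $\mathsf s_3$ flips position $0$ of both sequences. All three maps preserve $\lambda$.

Let $\ell(\xi)$ be the number of consecutive ones immediately to the left of position $0$ in $\xi$. The map $\mathsf g$ sends $(j,\xi,\eta)$ to the node $(\ell(\xi),\ell(\eta))$. Flipping position $0$ does not change $\ell(\xi)$. If $\xi_0=1$, shifting increases it by one.

**The Frame.** The worlds are the samples, the nodes, the heads, a *root*, a *sink*, and the *links* $(a,\beta)$, where $a$ is a sample or a node and $\beta$ is a binary word of length one or two. This is a disjoint union of a countable set and finitely many copies of $\Omega$, and we use its Borel sets. The measures are as follows.

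- A sample or node $a$ gives mass $\delta$ to each of $(a,0)$ and $(a,1)$.
- A link $(a,b)$ gives mass $\delta$ to each of $(a,b0)$ and $(a,b1)$.
- A link $(a,bb')$ gives mass $\delta$ to the image of $a$ under the map named by $bb'0$.
- The head of a block of size $k$ spreads mass $\theta+\delta/k$ evenly over that block.
- The root has the measure $2\delta\lambda$ on $\Omega$.

In each case the remaining mass goes to the sink, which gives all its own mass to itself. These definitions are possible because $\delta\le1/2$. A head of a block of size $k$ gives mass $\delta-\delta/k$ to the sink and at least $\delta/k$ to each node of the block.

The proposition $e_0$ holds at samples, nodes, heads, and links whose word ends in $0$. The proposition $e_1$ holds at links whose word ends in $1$. The proposition $z$ holds only at the sink, and $Z$ holds exactly on $\Omega$. The sample $(j,\xi,\eta)$ satisfies $Z_j$; it satisfies $q_1$ if and only if $\xi_0=1$, and $q_2$ if and only if $\eta_0=1$. At nodes, $o$, $y$ and the $p_\tau$ describe the origin, the first column and the tiling $f$.

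**Checking the Formula.** Suppose that the measure of $w$ on $\|e_b\|$ consists of mass $\delta$ at one world $w'$. Then $w\in[e_b]X$ if and only if $w'\in X$, so $e_b$ meets itself at $w$. This applies to every step of every path mentioned in $\Phi$. It also follows that two words meet at a sample whenever their paths end in the same world.

The root belongs to $[Z](U\setminus X)$ if and only if $\lambda(X\cap\Omega)<1/2$. It belongs to $[Z,\mathsf s_k]X$ if and only if $\lambda(\mathsf s_k^{-1}(X\cap\Omega))>1/2$. Since $\mathsf s_k$ preserves $\lambda$, these two guards meet at the root.

Finally, suppose that a sample $a$ belongs to $[\mathsf g^-,\top]X$. Then the link $(a,11)$ gives mass less than $\delta$ to $U\setminus X$. So $X$ contains both the node of $a$, which has mass $\delta$, and the sink, which has mass $\theta\ge\delta$. The head of that node therefore gives $X$ mass at least $\delta$. Thus $a\notin[\mathsf{gh},\top](U\setminus X)$, and the guards in (Φ6) meet at $a$.

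The sets of worlds just described are Borel. Lemma 10 gives a model in which the corresponding Meet formulas are true on them. The remaining conjuncts of $\Phi$ hold at every sample by the definitions of the maps, the blocks and the tiling. Each $Z_j$ has mass $\delta/2$ at the root, and a quarter of that mass points to the origin. Hence the root satisfies $A_{\mathcal T}$. ∎

**Theorem 14.** *For every rational $\theta\in[1/2,1)$ and every constant specification, satisfiability in $\mathsf{PPJ^{AI}}$ is $\Sigma^1_1$-hard. This holds already for formulas in which probability operators are nested at most ten deep and all assertions come from a fixed finite set that uses no constants, $+$ or $!$. If the constant specification is decidable, the problem is $\Sigma^1_1$-complete.*

*Proof.* Hardness follows from Theorem 3 and Lemmas 12 and 13. The words in $\Phi$ have length at most nine, so $\Phi$ has nesting depth nine and $A_{\mathcal T}$ has nesting depth ten. Assertions occur only in the Meet formulas, which do not depend on $\mathcal T$. The upper bound is Theorem 7. ∎

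## 5 Applications

**Corollary 15.** *For every constant specification, the valid formulas of $\mathsf{PPJ^{AI}}$ are not recursively enumerable, and some satisfiable formula has no finite model.*

*Proof.* Validity is $\Pi^1_1$-hard by Theorem 14. Any model of $A_{\mathcal T}$ has the infinitely many distinct points $\Delta_n$ of Lemma 12. ∎

**Remark 16.** The models of Lemma 10 satisfy $A\to\iota:A$ and $\mathsf{pb}(\iota):A\leftrightarrow P_{>\theta}A$ for all $A$. So the lower bound persists if introspection is extended to all probability statements. It also persists if the Lockean thesis is required as this equivalence.

The original semantics of PPJ [9] uses finitely additive measures on algebras of sets. Most of our reduction also works there.

**Corollary 17.** *For every constant specification, satisfiability in finitely additive $\mathsf{PPJ^{AI}}$-models is $\Pi^0_1$-hard.*

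*Proof.* Take $R=D$, so that every tiling is recurrent. If a tiling exists, Lemma 13 gives a model of $A_{\mathcal T}$.

Conversely, let a finitely additive model satisfy $A_{\mathcal T}$. Redefine a *point* to be a set of formulas that contains exactly one of $A$ and $\lnot A$ for every $A$, and whose finite subsets are all satisfied in this model. Every formula true at all worlds belongs to every point.

Lemmas 9 and 11(1) use only finite additivity. For Lemma 11(2), let a point $\Gamma$ contain $\mathrm{Det}_b$. By Lemma 11(1), $\Gamma b$ contains exactly one of $A$ and $\lnot A$. If $A_1,\dots,A_n\in\Gamma b$, then some world satisfies $\mathrm{Det}_b$ and all the formulas $[e_b]A_i$. That world gives $A_1\land\dots\land A_n$ positive measure, so this conjunction is satisfied in the model. Thus $\Gamma b$ is a point. Lemma 11(3) follows as before.

The proof of (3) also uses only finite additivity. By (3), every finite set consisting of $[\mathsf g]o$ and formulas $[\alpha]\Phi$ is satisfied in the model. So the set of all these formulas extends to a point $\Gamma_0$. The construction of the grid now gives a tiling, and Theorem 3 applies. ∎

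## 6 Conclusion

For the total constant specification, acceptance and introspection each preserve the decidability of PPJ. Together they make satisfiability $\Sigma^1_1$-complete, although neither extracts a formula from the scope of a term. Restricting the constant specification cannot restore decidability. The reason is that the two principles make evidence depend on probabilities, and the application operation then quantifies over events.

We leave three questions open. First, satisfiability in $\mathsf{PPJ^I}$ is PSPACE-hard, since formulas without assertions have the same satisfiability as in PPJ, but we do not know its exact complexity. Second, our proof of recurrence uses $\sigma$-additivity, and we have not determined the exact degree of the finitely additive problem. Third, our deterministic paths rely on the strict inequality in $P_{>\theta}$. It would be interesting to know what happens when both principles use $P_{\ge\theta}$, and in particular $P_{\ge1}$.
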